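# Sharp minimax regression for a current status censored response without smoothness of the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efromovich (2024) found the sharp constant of mean integrated squared error (MISE) convergence for regression with a current status censored (CSC) response. For an unknown design density, that paper attains the constant when the predictor is univariate, the time horizon is finite, the regression has at least two derivatives, and both the design density and the conditional survival function have mixed derivatives. We show that smoothness of the design is unnecessary. Let the predictor be $k$-variate, the regression belong to an isotropic Sobolev class of order $\alpha>k/2$, and the design density be bounded above and away from zero. Let the conditional survival function have smoothness $\beta\le k$ in the predictor, in an integrated sense. Then one data-driven estimator attains the sharp constant whenever $\beta>\alpha k/(\alpha+k)$. This threshold is exact. At the threshold no estimator attains the constant if the radius of the nuisance class is large, and below it the minimax rate is $n^{-2\beta/(\beta+k)+o(1)}$. The results also cover unbounded lifetimes, provided that the design density is of constant order on each unit time interval and a tail condition holds.

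**Keywords and phrases:** Adaptation, Cubature, Nuisance function, Rough design, Sharp minimax, Survival analysis.

## 1. Introduction

Let $T\ge0$ be a lifetime and $X$ a predictor with values in $[0,1]^k$. We wish to estimate

$$\mu(x):=\mathbb E\{\min(T,r)\mid X=x\}=\int_0^rS(t|x)\,dt,\qquad S(t|x):=\mathbb P(T>t\mid X=x).\tag{1.1}$$

This is the regression if $r=\infty$ and the restricted regression otherwise. Under current status censoring the lifetime is never seen. A subject is examined once, at a monitoring time $Z$, and the data are $n$ independent copies of $(X,Z,\Delta)$ with $\Delta:=\mathbf 1(T\le Z)$. The density $f$ of $(X,Z)$ is called the design density.

For $k=1$ and a regression of Sobolev smoothness $\alpha$, Efromovich [4] established a lower bound of Pinsker's type [16] for the MISE. Its rate is the classical $n^{-2\alpha/(2\alpha+1)}$, and censoring enters its constant through the coefficient of difficulty

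$$d(S,f):=\int_{[0,1]^k}\int_0^r\frac{S(t|x)(1-S(t|x))}{f(x,t)}\,dt\,dx.\tag{1.2}$$

For finite $r$ and a known design, that bound is attained in [4, Theorem 3.2]. Three questions remain.

First, for an unknown design the bound is attained in [4, Theorem 4.1] by plugging in an estimate of $f$. This requires $\alpha\ge2$ and continuous mixed derivatives of both $f$ and $S$. How much of this smoothness is needed? Second, for $r=\infty$ the estimator of [4, Theorem 3.4] uses a known design, and its constant involves $\iint S/f$ instead of the smaller quantity (1.2). Can this gap be closed? Third, for $k>1$ only the rate is found, again for a known design [4, Theorem 6.1]. What is the constant?

We answer these questions for isotropic classes with $\alpha>k/2$. For finite $r$ the design density only has to be bounded above and away from zero. For $r=\infty$ such bounds are imposed on each unit time interval, together with a tail condition. The function $S$ may have jumps in $t$, and it has smoothness $\beta\le k$ in $x$. A single estimator attains the sharp constant whenever

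$$\beta>\beta_*:=\frac{\alpha k}{\alpha+k}.\tag{1.3}$$

No estimator can do so, for all radii of the nuisance class, if $\beta\le\beta_*$. For $k=1$ we have $\beta_*<1$, so one derivative of $S$ in $x$ is always enough. In particular, the result implies the attainability statement for CSC data in [4, Theorem 4.1].

Let us describe related work. Conditional moments of a variable observed through binary responses are estimated in [11]. Spacings replace an estimated inverse density in [12], and rates for the conditional distribution function under CSC are found in [17]. These papers do not study sharp MISE constants. That rough nuisance functions can slow down estimation is known from [9, 18]. The effect of a rough design on rates is studied in [1] for a variance and in [8] for a conditional treatment effect.

Our method borrows several ideas. Balancing weights of minimal variance are proposed in [21]. Exact integration over all dyadic boxes of a given volume is the defining property of nets [15]. Positive cubature weights are derived from $L_1$ sampling inequalities by duality in [13], and recent results for random nodes are in [14]. Proving such inequalities by contraction goes back to [19]. Blockwise shrinkage is due to [5], and we use a penalized Stein form of it, as in [3]. The first lower bound combines the local priors of [4, 6] with the van Trees approach of [2]. The second uses mixtures as in [18]. From [1] it takes the use of a partition of unity and of moment matching of order $\sqrt{\ln n}$, and no novelty is claimed for the matching device itself. The main new step is a single set of weights that adapts to the unknown $\beta$ and keeps the efficient variance (1.2), uniformly over rough designs.

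Section 2 gives the assumptions and lower bounds. Section 3 presents the estimator and the main result. Section 4 concludes, and the Appendix contains the proofs.

We end with notation. Set $\Delta':=1-\Delta$, $U_l:=(X_l,Z_l)$ and $S(U_l):=S(Z_l|X_l)$. The tensor-product cosine basis on $[0,1]^k$ is $\{\varphi_j:\ j\in\{0,1,\dots\}^k\}$, with univariate factors $1$ and $2^{1/2}\cos(\pi j_sx_s)$. The Euclidean norm $|j|$ is called the frequency of $\varphi_j$. For $g=\sum_jg_j\varphi_j$ put

$$\|g\|_\alpha^2:=\sum_j[1+(\pi|j|)^{2\alpha}]g_j^2 .$$

Norms with subscripts $1$, $2$, $\infty$ are Lebesgue norms, and $|I|$ is the volume of a set $I$. We use the sequences

$$q:=3+\lfloor\ln n\rfloor,\quad \nu_0:=\lceil\sqrt{\ln n}\,\rceil,\quad \ell:=2^{\nu_0},\quad \psi_n:=n^{-2\alpha/(2\alpha+k)},\quad \rho_n:=n^{-2\beta/(\beta+k)}.$$

Thus $\ell$ grows faster than every power of $q$ and slower than every positive power of $n$. Generic positive constants are denoted by $C$ and $c$.

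## 2. Lower bounds for the MISE

A finite $r$ can be made equal to $1$ by changing the unit of time, so we take $r\in\{1,\infty\}$. For integers $0\le i<r$ introduce the *slab* $\mathcal R_i:=[0,1]^k\times[i,i+1)$, and set

$$p_i:=\mathbb P(i\le Z<i+1),\qquad \bar S_i:=\sup_xS(i|x).$$

**Assumption 2.1.** *The variables $T$ and $Z$ are conditionally independent given $X$, and $(X,Z)$ has a density $f$.*

**Assumption 2.2.** *For $0\le i<r$ we have $p_i>0$ and $K^{-1}p_i\le f\le Kp_i$ on $\mathcal R_i$. Further, $\sum_{i<r}\bar S_i/p_i^2\le K$.*

For $r=1$ this only says that $f$ is bounded above and away from zero. For $r=\infty$ it allows, for instance, $f$ of order $e^{-bt}$ and $S\le Ce^{-at}$ with $a>2b$. The assumption implies

$$\sum_i\bar S_i\le\sum_i\bar S_i/p_i\le K,\qquad d(S,f)\le K^2.\tag{2.1}$$

Let $\mathcal D_\nu$ be the partition of $[0,1]^k$ into cubes of side $2^{-\nu}$. Let $\Pi_\nu$ be the $L_2$ projector, acting in $x$, onto functions that are polynomials of total degree less than $k$ on each cube. For $k=1$ it takes local averages.

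**Assumption 2.3.** *For some $0<\beta\le k$, $R>0$ and all $\nu\ge0$,*

$$\|S-\Pi_\nu S\|_{2,1}\le R\,2^{-\nu\beta},\qquad\text{where}\quad\|g\|_{2,1}^2:=\int_{[0,1]^k}\Big[\int_0^r|g(x,t)|\,dt\Big]^2dx .$$

By Taylor's formula this holds if $S(t|\cdot)$ is Hölder of order $\beta$ with a constant that is integrable in $t$. Values $\beta>k$ are not needed, because $\beta_*<k$.

Fix $Q>0$ and a function $\mu_0$ with $\|\mu_0\|_\alpha<\infty$. Our class is

$$\mathcal F:=\mathcal F(\mu_0,\alpha,Q,\beta,K,R):=\{(S,f):\ \text{Assumptions 2.1–2.3 hold},\ \|\mu-\mu_0\|_\alpha^2\le Q\}.$$

The choice $\mu_0=0$ gives the global Sobolev class. For a subclass $\mathcal F'$ write

$$\mathfrak M_n(\mathcal F'):=\inf_{\tilde\mu}\sup_{(S,f)\in\mathcal F'}\mathbb E\|\tilde\mu-\mu\|_2^2,$$

where the estimator $\tilde\mu$ may depend on $\mathcal F'$. As in [4], the lower bounds are built around an anchor. The next assumption is not used in the upper bound.

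**Assumption 2.4.** *The anchor $(S_0,f_0)$ satisfies Assumptions 2.1–2.3 with $K/2$ and $R/2$ in place of $K$ and $R$, and $\mu_0=\int_0^rS_0\,dt$. For each $[t_0,t_1]\subset(0,r)$ there is $c>0$ such that $S_0(t|x)-S_0(t'|x)\ge c(t'-t)$ for all $x$ and $t_0\le t<t'\le t_1$.*

Such an $S_0$ is bounded away from $0$ and $1$ on each of these intervals. An example, for large $K$, is $S_0(t|x)=e^{-3t}$ and $f_0(x,t)=(1-e^{-1})e^{-\lfloor t\rfloor}$.

Let $c_k:=\pi^{k/2}/[2^k\Gamma(1+k/2)]$ be the volume of the part of the unit ball in the positive orthant, and set

$$P(\alpha,Q):=\Big[\frac{c_k\,\alpha}{\pi^k(\alpha+k)}\Big]^{2\alpha/(2\alpha+k)}\Big[\frac{(2\alpha+k)Q}{k}\Big]^{k/(2\alpha+k)}.$$

For $k=1$ this is the constant (2.7) of [4].

**Theorem 2.1 (Known design).** *Let $\alpha>k/2$, $0<\beta\le k$ and $\beta<\alpha$, and let Assumption 2.4 hold. Put $\mathcal F_n:=\{(S,f_0)\in\mathcal F:\ \|S-S_0\|_\infty\le1/q\}$. Then*

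$$\liminf_{n\to\infty}\psi_n^{-1}\mathfrak M_n(\mathcal F_n)\ge P(\alpha,Q)\,d(S_0,f_0)^{2\alpha/(2\alpha+k)}.$$

This carries the bound of [4, Theorem 2.1] over to several predictors and discontinuous designs. It also shows that Assumption 2.3 with $\beta<\alpha$ does not help an oracle who knows the design. The next bound describes an obstacle that arises when the design is unknown.

**Theorem 2.2 (Unknown design).** *Let $\alpha>k/2$ and $0<\beta\le k$, and let Assumption 2.4 hold with $f_0$ constant on $\mathcal R_0$. Fix $0<\epsilon\le1/2$ and put $\mathcal F^\epsilon:=\{(S,f)\in\mathcal F:\ |f-f_0|\le\epsilon f_0\}$.*

*(i) For all large $n$, $\ \mathfrak M_n(\mathcal F^\epsilon)\ge\rho_n e^{-C\sqrt{\ln n}}$.*

*(ii) If $\beta=\beta_*$, then $\liminf_{n\to\infty}\psi_n^{-1}\mathfrak M_n(\mathcal F^\epsilon)$ tends to infinity as $R\to\infty$, all other parameters being fixed.*

Note that $\rho_n=o(\psi_n)$ exactly when (1.3) holds. The obstacle is present even if the design is known up to an arbitrarily small fixed relative error.

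## 3. Estimation for an observational study with a rough design

### 3.1. Heuristic of the estimator

The Fourier coefficients of $\mu$ are $\theta_j:=\iint\varphi_j(x)S(t|x)\,dt\,dx$, and $\mathbb E\{\Delta'_l\mid U_l\}=S(U_l)$. Hence a statistic $\sum_lw_l\Delta_l'\varphi_j(X_l)$ is a cubature formula applied to noisy values. We choose its weights directly, without estimating $f$.

Suppose that the formula is exact on boxes of width $\delta$ in $x$ and length $h$ in $t$. Monotonicity in $t$ and Assumption 2.3 then suggest a bias of order $h+\delta^\beta$. Each box must contain observations, so $\delta^kh$ must be somewhat larger than $1/n$. The best shape gives a squared bias of about $\rho_n$. This shape depends on $\beta$, and so we require exactness for all shapes at once.

These constraints turn out to be compatible with weights close to $1/[nf(U_l)]$. Therefore the weights of minimal norm lose nothing in variance.

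### 3.2. The estimator

Let $n_i$ be the number of points $U_l$ in $\mathcal R_i$. Call the slab *retained* if $n_i\ge n^{3/4}$, and in that case put $N_i:=\lfloor\log_2(n_i/\ell)\rfloor$. An integer $\nu$ is an *admissible level* for this slab if

$$\nu_0\le\nu\le(N_i-\nu_0)/k .$$

A *box of level $\nu$* is a product $I\times H$, where $I\in\mathcal D_\nu$ and $H\subset[i,i+1)$ is a dyadic interval of length $2^{k\nu-N_i}$. Every box has volume $2^{-N_i}$. Let $V_i$ be the linear span of the functions $p(x)\mathbf 1_{I\times H}(x,t)$, where the box has an admissible level and $p$ is a polynomial of degree at most $q+k$ in each coordinate.

The weights of the observations in a retained slab solve the quadratic program

$$\text{minimize}\sum_{U_l\in\mathcal R_i}w_l^2\quad\text{subject to}\quad0\le w_l\le\frac q{n_i},\qquad\sum_{U_l\in\mathcal R_i}w_lv(U_l)=\int_{\mathcal R_i}v\ \ \text{ for all }v\in V_i.\tag{3.1}$$

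If the program is infeasible, these weights are set to zero. Observations outside the retained slabs also get zero weight. The Fourier estimator is

$$\hat\theta_j:=\sum_{l=1}^nw_l\Delta'_l\varphi_j(X_l).$$

Put $m_u:=\ell(1+1/q)^u$, and let $u_*$ be the largest integer $u$ with $m_u\le n^{1/(2k)}$. Introduce the blocks $B_0:=\{j:|j|\le\ell\}$ and $B_u:=\{j:m_{u-1}<|j|\le m_u\}$ for $1\le u\le u_*$, with cardinalities $L_u$. They are well defined and nonempty for large $n$. The last block estimates the noise level:

$$\hat d:=\frac1q+\frac n{L_{u_*}}\sum_{j\in B_{u_*}}\hat\theta_j^2 .$$

The regression estimator is

$$\hat\mu:=\sum_{j\in B_0}\hat\theta_j\varphi_j+\sum_{u=1}^{u_*}\hat\lambda_u\sum_{j\in B_u}\hat\theta_j\varphi_j,\qquad\hat\lambda_u:=\Big(1-\frac{L_u\hat d/n}{\sum_{j\in B_u}\hat\theta_j^2}\Big)_+ .\tag{3.2}$$

It depends only on the data, $k$ and $r$.

### 3.3. Efficiency and the exact threshold

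**Theorem 3.1.** *Let $k\ge1$, $r\in\{1,\infty\}$, $\alpha>k/2$ and $0<\beta\le k$. Then, uniformly over $(S,f)\in\mathcal F(\mu_0,\alpha,Q,\beta,K,R)$, the estimator (3.2) satisfies*

$$\mathbb E\|\hat\mu-\mu\|_2^2\le\Big[P(\alpha,Q)\,d(S,f)^{2\alpha/(2\alpha+k)}+o(1)\Big]n^{-2\alpha/(2\alpha+k)}+e^{C\sqrt{\ln n}}\,n^{-2\beta/(\beta+k)}.$$

We say that an estimator $\tilde\mu$ *attains the sharp constant on $\mathcal F$* if

$$\limsup_{n\to\infty}\ \sup_{(S,f)\in\mathcal F}\Big[\psi_n^{-1}\mathbb E\|\tilde\mu-\mu\|_2^2-P(\alpha,Q)\,d(S,f)^{2\alpha/(2\alpha+k)}\Big]\le0.\tag{3.3}$$

**Corollary 3.1.** *Let $\alpha>k/2$ and $0<\beta\le k$.*

*(i) If $\beta>\beta_*$, then $\hat\mu$ attains the sharp constant on $\mathcal F$ for all $(\mu_0,Q,K,R)$. If the conditions of Theorem 2.1 also hold, then*

$$\lim_{n\to\infty}\psi_n^{-1}\mathfrak M_n(\mathcal F_n)=\lim_{n\to\infty}\psi_n^{-1}\sup_{\mathcal F_n}\mathbb E\|\hat\mu-\mu\|_2^2=P(\alpha,Q)\,d(S_0,f_0)^{2\alpha/(2\alpha+k)}.$$

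*(ii) Let $\beta\le\beta_*$, and let the conditions of Theorem 2.2 hold. Then $\mathfrak M_n(\mathcal F)$ and the maximal MISE of $\hat\mu$ are both $\rho_ne^{O(\sqrt{\ln n})}$. No estimator attains the sharp constant on $\mathcal F$ if $\beta<\beta_*$, or if $\beta=\beta_*$ and $R$ is large.*

*Hence the sharp constant is attainable for all $(\mu_0,Q,K,R)$ if and only if $\beta>\beta_*$.*

For one predictor, Assumption 2.3 is easy to check and is sometimes automatic.

**Corollary 3.2.** *Let $k=1$ and $\alpha>1/2$. Then $\hat\mu$ satisfies (3.3) when Assumption 2.3, in the definition of $\mathcal F$, is replaced by either of the following conditions.*

*(a) $r=1$, $S$ is absolutely continuous in $x$, and $\int_{\mathcal R_0}(\partial S/\partial x)^2\le R^2$.*

*(b) For every $x$ and $x'$, the function $S(\cdot|x)-S(\cdot|x')$ does not change sign.*

Condition (a) keeps one of the six derivative bounds in [4, Assumption 4.1], and $\alpha\ge2$ is relaxed to $\alpha>1/2$. Condition (b) holds in the proportional hazards, proportional odds, accelerated failure time and location models with an arbitrary effect of the predictor. There (3.3) needs no smoothness beyond that of the regression. We do not claim that the constant is minimax within these smaller models.

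## 4. Conclusions and open problems

1. Under Assumptions 2.1–2.3 and for $\alpha>k/2$, knowledge of the design is asymptotically unnecessary if $\beta>\alpha k/(\alpha+k)$. The inequality cannot be relaxed, even to an equality. In the time variable, monotonicity of the survival function supplies all the regularity that is needed.

2. For unbounded lifetimes the coefficient (1.2) is attainable, even with an unknown design. Our tail condition is a discrete form of $\int S/f^2<\infty$, while [4, Theorem 3.4] uses $\int S/f^8<\infty$. The two sets of assumptions are not nested, since we also need Assumption 2.3 and comparable values of $f$ within a slab.

3. Several problems remain open: the exact risk at $\beta=\beta_*$, the subpolynomial factor below the threshold, and extensions to anisotropic classes and to the missing CSC model of [4]. The tuning sequences were chosen for the asymptotic proof, and performance in small samples has not been studied.

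## Appendix: Proofs

Throughout, $n$ is sufficiently large. We first record two facts.

The kernel of $\Pi_\nu$ is supported on the sets $I\times I$ with $I\in\mathcal D_\nu$. There it is bounded by $C2^{k\nu}$, and its gradient is bounded by $C2^{(k+1)\nu}$. Let $p\in\{2,\infty\}$. Suppose that $g$ is smooth, $\|g\|_p\le a$, and all derivatives of $g$ of order $k$ have $L_p$ norm at most $a\delta^{-k}$. Then the Bramble–Hilbert inequality and $\beta\le k$ give

$$\|g-\Pi_\nu g\|_p\le Ca\min\{1,(2^\nu\delta)^{-k}\}\le Ca\,\delta^{-\beta}2^{-\nu\beta}.\tag{A.1}$$

Next, integrating over the positive orthant, put

$$A_1:=\int(1-|y|^\alpha)_+dy=\frac{c_k\alpha}{\alpha+k},\qquad A_2:=\int|y|^\alpha(1-|y|^\alpha)_+dy=\frac{kA_1}{2\alpha+k}.$$

For $d>0$ the cutoff $m=m(d,Q):=[nQ/(d\pi^{2\alpha}A_2)]^{1/(2\alpha+k)}$ satisfies

$$Q(\pi m)^{-2\alpha}=A_2\,d\,m^k/n,\qquad A_1\,d\,m^k/n=P(\alpha,Q)\,d^{2\alpha/(2\alpha+k)}\psi_n.\tag{A.2}$$

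### Proof of Theorem 2.1

Fix a small $\epsilon>0$. Constants in this proof may depend on $\epsilon$ and on the anchor.

*Step 1. Time profiles.* Put $\omega:=f_0/[S_0(1-S_0)]$. Choose $[t_0,t_1]\subset(0,r)$ such that the integral of $1/\omega$ over $[0,1]^k\times[t_0,t_1]$ exceeds $(1-\epsilon)d(S_0,f_0)$. On this set $\omega$ is bounded above and away from zero.

Divide $[0,1]^k$ into cubes $I$ of side $1/M$, and let $\omega_I(t)$ be the average of $\omega(\cdot,t)$ over $I$. These averages converge to $\omega$ in $L_1$ as $M\to\infty$. The infimum of $\int\eta^2\omega_I\,dt$ over $\eta\in C_c^\infty(t_0,t_1)$ with $\int\eta=1$ equals $(\int_{t_0}^{t_1}\omega_I^{-1}dt)^{-1}$. Hence we can fix $M$ and such functions $\eta_I$ so that

$$\sigma_I^2:=\Big(\int\eta_I^2\omega_I\,dt\Big)^{-1}\qquad\text{satisfy}\qquad\bar d:=M^{-k}\sum_I\sigma_I^2\ge(1-\epsilon)\,d(S_0,f_0).$$

*Step 2. The prior.* Let $m:=m(\bar d,(1-\epsilon)Q)$ and

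$$\mathcal J:=\{j\in(M\mathbb N)^k:\ \min_sj_s\ge\epsilon m,\ |j|<m\}.$$

The functions $e_{Ij}:=M^{k/2}\varphi_j\mathbf 1_I$, $j\in\mathcal J$, are orthonormal. Choose smooth functions $0\le\chi_I\le1$ that are supported in the interior of $I$ and equal $1$ on all of $I$ except a set of measure $\epsilon2^{-k}|I|$. Then $\int\chi_Ie_{Ij}^2\ge1-\epsilon$.

Let $\zeta_{Ij}$ be independent, with a common smooth, even, compactly supported density of variance $1$ and Fisher information at most $1+\epsilon$. Such a density is obtained by smoothly truncating and rescaling the normal one. Set

$$\tau_{Ij}^2:=\frac{\sigma_I^2}n\Big[\Big(\frac m{|j|}\Big)^\alpha-1\Big],\qquad\gamma_I:=\chi_I\sum_{j\in\mathcal J}\tau_{Ij}\zeta_{Ij}e_{Ij},\qquad S_\zeta:=S_0+\sum_I\gamma_I(x)\eta_I(t).$$

The corresponding regression is $\mu_0+\gamma$, where $\gamma:=\sum_I\gamma_I$.

We have $\tau_{Ij}^2\le C/n$, so $\|\gamma\|_\infty\le Cm^kn^{-1/2}$. This decreases as a power of $n$ because $\alpha>k/2$. By Assumption 2.4, $S_\zeta$ is therefore a survival function. It lies within $1/q$ of $S_0$, and $(S_\zeta,f_0)$ satisfies Assumption 2.2.

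Further, $\|\gamma_I\|_2\le Cm^{-\alpha}$, and the derivatives of $\gamma_I$ of order $k$ have $L_2$ norm at most $Cm^{k-\alpha}$. By (A.1), the perturbation adds at most $Cm^{\beta-\alpha}=o(1)$ to the radius in Assumption 2.3. Thus $(S_\zeta,f_0)\in\mathcal F_n$ whenever $\|\gamma\|_\alpha^2\le Q$.

*Step 3. The prior concentrates on the ellipsoid.* Let $g$ be a cosine polynomial with frequencies at most $m'$, where $\epsilon m\le m'\le m$. Then, uniformly in $g$ and $m'$,

$$\|\chi_Ig\|_\alpha\le(1+o(1))(\pi m')^\alpha\|\chi_Ig\|_2+o(1)\|g\|_2.\tag{A.3}$$

To see this, split the cosine series of $\chi_I$ at frequency $\sqrt m$. The product of the first part with $g$ has frequencies at most $m'+\sqrt m$. The absolute coefficients of the second part, even when weighted by $|j|^\alpha$, have a sum that decreases faster than every power of $m$.

Write $\|\gamma\|_\alpha^2=\zeta^\top G\zeta$ with $G$ nonnegative definite. By (A.3), $\|G\|_{\rm op}\le Cm^{2\alpha}/n=o(1)$. By (A.3), a Riemann sum and (A.2),

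$$\operatorname{tr}G\le(1+o(1))\sum_{I,j}\tau_{Ij}^2(\pi|j|)^{2\alpha}\le(1+o(1))\frac{\bar d}nm^k(\pi m)^{2\alpha}A_2=(1-\epsilon+o(1))Q.$$

Also $\operatorname{Var}(\zeta^\top G\zeta)\le C\operatorname{tr}G^2\le C\|G\|_{\rm op}\operatorname{tr}G=o(1)$. Hence $\mathbb P(\|\gamma\|_\alpha^2>Q)\to0$.

All regressions $\mu_0+\gamma$ lie in an $L_2$ ball of radius $Cm^{-\alpha}$. Projecting an estimator onto this ball does not increase its loss for any of them, and it bounds that loss by $C\psi_n$. Therefore $\mathfrak M_n(\mathcal F_n)$ is at least the Bayes risk minus $o(\psi_n)$.

*Step 4. The Bayes risk.* Condition on all variables $\zeta$ except $\zeta_{Ij}$. Then $\int\gamma e_{Ij}$ is an affine function of the parameter $\tau_{Ij}\zeta_{Ij}$, with slope at least $1-\epsilon$. The Fisher information of the sample for this parameter is

$$n\iint\frac{\chi_I^2e_{Ij}^2\eta_I^2f_0}{S_\zeta(1-S_\zeta)}\le(1+o(1))\,n\iint e_{Ij}^2\eta_I^2\omega=(1+o(1))\frac n{\sigma_I^2}.$$

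The last equality is the Riemann–Lebesgue lemma. It is uniform over $\mathcal J$ because all coordinates of $j$ tend to infinity.

The van Trees inequality [7] bounds the Bayes mean squared error of a scalar parameter from below by the reciprocal of the sum of the mean sample information and the prior information. Together with Bessel's inequality, it shows that the Bayes risk is at least

$$\frac{(1-\epsilon)^2}{1+\epsilon}\sum_{I,j}\Big(\frac n{\sigma_I^2}+\frac1{\tau_{Ij}^2}\Big)^{-1}=\frac{(1-\epsilon)^2}{1+\epsilon}\sum_{I,j}\frac{\sigma_I^2}n\Big[1-\Big(\frac{|j|}m\Big)^\alpha\Big]\ge\frac{(1-\epsilon)^2}{1+\epsilon}\,\frac{\bar dm^k}n\,(A_1-k\epsilon-o(1)).$$

Apply (A.2) and let $\epsilon\to0$. ∎

### Proof of Theorem 2.2

One construction gives both parts. Its parameters are integers $J,M\ge1$ and numbers $a,\delta,h>0$. We require that $a\to0$, that $\delta\le1/(8M)$, and that $1/(4h)$ is an integer multiple of $2^k$. Constants in Steps 1 and 2 depend neither on these parameters nor on $R$.

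*Step 1. The models.* Fix a nonzero $\phi\in C_c^\infty((1/4,3/4)^k)$ with $|\phi|\le1$. For a vector of signs $s=(s_b)$, indexed by $b\in\{0,\dots,M-1\}^k$, put

$$\gamma_s(x):=a\sum_bs_b\,\phi(Mx-b).$$

Fix also a nonnegative $\chi\in C_c^\infty((-1,1)^k)$ with $\sum_{z\in\mathbb Z^k}\chi(\cdot-z)=1$.

Divide $[1/4,3/4)$ into intervals of length $2h$, called rows. Assign the vectors $e\in\{0,1\}^k$ to the rows, each equally often. The *cells* of a row with vector $e$ are the products of that row with the sets $(\delta z+[-\delta,\delta)^k)\cap[0,1]^k$, $z\in e+2\mathbb Z^k$. The cells partition $[0,1]^k\times[1/4,3/4)$. On each row let $\Lambda(t)$ be the tent function that equals $0$ at the ends and $1$ at the midpoint.

Give each cell an independent phase $\omega$, uniform on $[0,2\pi)$. On that cell put $\vartheta:=\omega+2\pi t/h$ and

$$f:=f_0\,(1+\epsilon\cos\vartheta),\qquad S:=S_0+\gamma_s(x)\,\chi(x/\delta-z)\,\Lambda(t)\,\frac{\cos J\vartheta}{1+\epsilon\cos\vartheta}.$$

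Outside the cells, $(S,f)=(S_0,f_0)$.

A row consists of two periods. Hence $f$ is a density, and each cell has the same probability as under $f_0$. Since $f_0\le1$ on $\mathcal R_0$, the expected number of observations in a cell is at most

$$\lambda:=2^{k+1}n\delta^kh .$$

On the first half of a row, $\Lambda(t)+\Lambda(t+h)=1$. So the integral of $\Lambda\cos(J\vartheta)/(1+\epsilon\cos\vartheta)$ over the row equals $hF_J$ for every phase. By the expansion of the Poisson kernel,

$$F_J:=\frac1{2\pi}\int_0^{2\pi}\frac{\cos J\vartheta}{1+\epsilon\cos\vartheta}\,d\vartheta=\frac{(-\varrho)^J}{\sqrt{1-\epsilon^2}},\qquad\varrho:=\frac{1-\sqrt{1-\epsilon^2}}\epsilon .$$

Summing over the rows and using the partition of unity, we obtain

$$\mu=\mu_0+2^{-k-2}F_J\,\gamma_s\qquad\text{for all values of the phases.}\tag{A.4}$$

The perturbation of $S_0$ is Lipschitz in $t$ with constant $CaJ/h$, and it vanishes outside $(1/4,3/4)$. For fixed $t$ it is smooth in $x$ and bounded by $2a$, and its derivatives of order $k$ are bounded by $Ca\delta^{-k}$. Also $\|\gamma_s\|_\alpha\le CaM^\alpha$. This is immediate for integer $\alpha$ and follows by interpolation for other $\alpha$. By Assumption 2.4 and (A.1), all these pairs $(S,f)$ belong to $\mathcal F^\epsilon$ if, for a small constant $c_0$,

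$$aJ/h\le c_0,\qquad a\delta^{-\beta}\le c_0R,\qquad aM^\alpha\le c_0.\tag{A.5}$$

*Step 2. Closeness of the mixtures.* Let $\mathbb P_s$ be the law of the sample averaged over the phases, and let $s$ and $s'$ differ only at $b$. The allocation of observations to cells has a law that depends on neither the signs nor the phases. Given this allocation, the groups of observations in different cells are independent under $\mathbb P_s$.

Only cells that meet the support of $\phi(Mx-b)$ can have different laws under $s$ and $s'$. Their total probability is at most $M^{-k}$, and $\gamma_{s'}=-\gamma_s$ on each of them. Given the phase, the density of one observation with $\Delta'=y$ in such a cell is a fixed multiple of

$$(1+\epsilon\cos\vartheta)\,S_0^y(1-S_0)^{1-y}+(2y-1)\,\gamma_s\,\chi\,\Lambda\cos J\vartheta .$$

Multiply $N\le J$ such expressions and expand the product. A term changes with the sign $s_b$ only if it contains an odd number of second summands. As a function of $\omega$, the product of these summands contains only frequencies that are odd multiples of $J$. The remaining factors form a trigonometric polynomial of degree at most $J-1$. So the term has zero mean over $\omega$. It follows that a cell with at most $J$ observations has the same law under $s$ and $s'$.

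For a cell with $N>J$ observations, the squared Hellinger distance $\mathsf H^2$ is at most $CNa^2$. Indeed, $\mathsf H^2$ is convex and is subadditive over products. For a fixed phase the two designs coincide, and the Bernoulli parameters differ by at most $4a$ and are bounded away from $0$ and $1$.

The count $N$ in a cell of probability $p$ satisfies $\mathbb E\{N\mathbf 1(N>J)\}\le np\binom{n-1}Jp^J\le np\lambda^J$. Summing over the cells gives

$$\mathsf H^2(\mathbb P_s,\mathbb P_{s'})\le C_0\,a^2nM^{-k}\lambda^J.\tag{A.6}$$

Assouad's lemma [20, Theorem 2.12] states that if all such distances are at most $1$, then every estimator of $s$ makes on average at least $cM^k$ errors for some $s$. Hence, by (A.4), if (A.5) holds and the right side of (A.6) is at most $1$, then

$$\mathfrak M_n(\mathcal F^\epsilon)\ge c\,\varrho^{2J}a^2.\tag{A.7}$$

*Step 3. Part (i).* Take $M=1$, $J=\lceil\sqrt{\ln n}\,\rceil$ and $\delta=h^{1/\beta}$. Let $h$ be the largest permitted value with $\lambda\le n^{-1/J}$, so that $h\asymp n^{-(1+1/J)\beta/(\beta+k)}$. Put $a=c_0\min(1,R)\,h/J$. Then (A.5) holds, and the right side of (A.6) is at most $C_0a^2\to0$. Now (A.7) gives (i).

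*Step 4. Part (ii).* Fix any $A>0$. Take

$$J=1,\qquad a=A\psi_n^{1/2},\qquad M=\lfloor(c_0/a)^{1/\alpha}\rfloor,\qquad\delta=[a/(c_0R)]^{1/\beta},$$

and let $h$ be the smallest permitted value not less than $a/c_0$. Then (A.5) holds, and $\delta M\to0$ because $\beta_*<\alpha$.

Since $1+k/\beta_*=2+k/\alpha$, we have

$$\lambda\le CA^{2+k/\alpha}R^{-k/\beta},\qquad a^2nM^{-k}\le CA^{2+k/\alpha}.$$

So the right side of (A.6) is at most $1$ once $R$ exceeds a value depending on $A$. For such $R$, (A.7) gives $\liminf\psi_n^{-1}\mathfrak M_n(\mathcal F^\epsilon)\ge cA^2$. As $A$ is arbitrary, (ii) follows. ∎

### Proof of Theorem 3.1

All constants and $o(1)$ terms are uniform over $\mathcal F$. Four lemmas treat, in turn, the existence of the weights, their bias, their variance, and the noise within a block.

Let $\mathcal G$ record which slab, if any, contains each observation. Given $\mathcal G$, the points $U_l$ are independent, and those in $\mathcal R_i$ have density $f_i:=f/p_i\in[1/K,K]$. Let $\Omega_0\in\mathcal G$ be the event

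$$\Big|\frac{n_i}{np_i}-1\Big|\le\frac1q\ \text{ for all retained slabs},\qquad p_i\le2n^{-1/4}\ \text{ for all other slabs}.\tag{A.8}$$

We claim that $\mathbb P(\Omega_0^c)\le n^{-4}$. There are at most $2n^{1/4}$ slabs with $p_i\ge n^{-1/4}/2$. By Chernoff's inequality, each violates the first bound in (A.8) with probability at most $2\exp(-cn^{3/4}/q^2)$. The remaining slabs can be collected into at most $4n^{1/4}+1$ groups, each of probability at most $n^{-1/4}/2$. Such a group contains $n^{3/4}$ or more points with probability at most $\exp(-cn^{3/4})$. Outside these exceptional events (A.8) holds, which proves the claim.

A dyadic cube of side $1/\ell$ in all $k+1$ coordinates will be called *coarse*.

**Lemma A.1.** *There is an event $\Omega\subset\Omega_0$, determined by $U_1,\dots,U_n$, with $\mathbb P(\Omega^c)\le n^{-3}$, on which the following holds for every retained slab. The program (3.1) is feasible, and for every coarse cube $E\subset\mathcal R_i$,*

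$$\sum_{U_l\in E}w_l^2\le(1+1/q)^2\sum_{U_l\in E}[n_if_i(U_l)]^{-2}.\tag{A.9}$$

*Proof.* Condition on $\mathcal G$ and fix a retained slab. Sums run over the points in this slab.

An *atom* is a function $2^{N_i}\mathcal L(x)\mathbf 1_{I\times H}$, where the box has an admissible level. Here $\mathcal L$ is a tensor Legendre polynomial on $I$, of degree at most $q+k$ in each coordinate, normalized by $\sup_I|\mathcal L|=1$. There are at most $n^2$ atoms. We first show that each $v\in V_i$ is a combination of atoms whose coefficients have absolute sum at most $q^{C_1}\|v\|_1$, for a constant $C_1$.

Let $\mathsf P_\nu$ be the $L_2$ projector in $x$ onto piecewise polynomials of that degree on $\mathcal D_\nu$. Its $L_1$ operator norm is at most $(q+k+1)^{2k}$. Write

$$v=\mathsf P_{\nu_0}v+\sum_{\nu>\nu_0}(\mathsf P_\nu-\mathsf P_{\nu-1})v,$$

where the sum is over admissible levels. The operator $\mathsf P_\nu-\mathsf P_{\nu-1}$ annihilates the generators of $V_i$ of level below $\nu$. Generators of level $\nu$ or above are constant in $t$ on dyadic intervals of length $2^{k\nu-N_i}$. So on each box of level $\nu$, the term with index $\nu$ is a polynomial in $x$ alone. Its Legendre coefficients on the box are bounded by $(2q+2k+1)^k$ times its mean absolute value there. There are at most $Cq$ levels, and the representation follows.

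Put $\Phi(y):=y+|y|/q$ and

$$\Xi:=\sup_{v\in V_i,\ \|v\|_1\le1}\Big|\sum_l\frac{\Phi(v(U_l))}{n_if_i(U_l)}-\int_{\mathcal R_i}\Phi(v)\Big| .$$

The integral is the mean of the sum. The function $\Phi$ is positively homogeneous and $2$-Lipschitz.

We use two inequalities for the expectation of a convex increasing function of a supremum [10, Lemma 6.3 and Theorem 4.12]. Centering may be replaced by independent random signs $\varsigma_l$ at the price of a factor $2$ in the argument. A $1$-Lipschitz function vanishing at zero may then be removed at the price of another factor $2$. Together with the atomic representation they give

$$\mathbb Ee^{q^3\Xi}\le\mathbb E\exp\Big(8q^{3+C_1}\max_{\text{atoms }g}|W_g|\Big),\qquad W_g:=\sum_l\frac{\varsigma_l\,g(U_l)}{n_if_i(U_l)}.$$

The summands of $W_g$ are centered and bounded by $K2^{N_i}/n_i\le K/\ell$. The sum of their variances is also at most $K/\ell$. Hence $\mathbb Ee^{yW_g}\le e^{y^2K/\ell}$ for $|y|\le\ell/K$. It follows that $\mathbb Ee^{q^3\Xi}\le3n^2$ and

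$$\mathbb P(\Xi>1/q)\le3n^2e^{-q^2}.$$

Let $\Omega$ be the part of $\Omega_0$ on which $\Xi\le1/q$ in all retained slabs. There are at most $n^{1/4}$ such slabs, so $\mathbb P(\Omega^c)\le n^{-3}$. On $\Omega$,

$$\int_{\mathcal R_i}v\le\sum_l\frac{v(U_l)+|v(U_l)|/q}{n_if_i(U_l)}\qquad\text{for all }v\in V_i.$$

The right side is the support function of the compact convex set of functionals $v\mapsto\sum_lw_l^*v(U_l)$ with $|n_if_i(U_l)w_l^*-1|\le1/q$. By the separation theorem, the integral belongs to this set. The corresponding weights $w^*$ are feasible for (3.1), since $0\le w_l^*\le2K/n_i$.

Finally, each box of an admissible level lies in one coarse cube. So (3.1) splits into separate programs, one for each coarse cube. Comparing the solution with $w^*$ in each of them gives (A.9). ∎

Write $\mathbb E_\Omega Y:=\mathbb E\{Y\mathbf 1_\Omega\}$. Decompose $\hat\theta_j=\theta_j+b_j+\xi_j$, where

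$$b_j:=\sum_lw_l\varphi_j(X_l)S(U_l)-\theta_j,\qquad\xi_j:=\sum_lw_l\varphi_j(X_l)\varepsilon_l,\qquad\varepsilon_l:=\Delta_l'-S(U_l).$$

Given the design points, the $\varepsilon_l$ are independent and centered, with variances $\sigma_l^2:=S(U_l)(1-S(U_l))$. Their fourth moments are at most $\sigma_l^2$.

We shall use the following inequality for a cosine polynomial $g$ with frequencies at most $2^{\nu+1}$:

$$\sum_{I\in\mathcal D_\nu}|I|\sup_Ig^2\le C\|g\|_2^2.\tag{A.10}$$

On an interval of length $\delta$ we have $\sup g^2\le2\delta^{-1}\int g^2+2\delta\int(g')^2$. To obtain (A.10), apply this in each coordinate. Then use Parseval's identity, by which each differentiation multiplies the $L_2$ norm by at most $\pi2^{\nu+1}$.

**Lemma A.2.** $\ \mathbb E_\Omega\sum_{|j|\le n^{1/(2k)}}b_j^2\le Cq^2\ell^4\rho_n$.

*Proof.* Let $\nu$ be the smallest integer with $2^\nu\ge n^{1/(k+\beta)}$. Since $\beta\le k$, we have $2^\nu\ge n^{1/(2k)}$ and $\nu\ge\nu_0$. Each of $2^{-\nu\beta}$, $2^{k\nu}/n$ and $n^{-1/2}$ is at most $C\rho_n^{1/2}$.

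On $\Omega_0$ define a $\mathcal G$-measurable approximation $v$ of $S$. In a retained slab for which $\nu$ is admissible, average $S$ in $t$ over dyadic intervals of length $2^{k\nu-N_i}$ and then apply $\Pi_\nu$. In every other slab set $v=0$. Then $|v|\le C\bar S_i$ on $\mathcal R_i$. There are three cases.

- If $\nu$ is admissible, monotonicity shows that the averaging changes $S(\cdot|x)$ by at most $2^{k\nu-N_i}\bar S_i$ in $L_1[i,i+1)$, for every $x$.
- If the slab is retained and $\nu$ is not admissible, then $\bar S_i\le\ell\,2^{k\nu-N_i}\bar S_i$.
- The sum of $\bar S_i$ over the slabs that are not retained is at most $4Kn^{-1/2}$, by (A.8) and Assumption 2.2.

In a retained slab $2^{-N_i}\le4\ell/(np_i)$. Using (2.1), Assumption 2.3 and the bound on the kernel of $\Pi_\nu$, we get

$$\|S-v\|_{2,1}\le C\big[2^{-\nu\beta}+\ell^22^{k\nu}/n+n^{-1/2}\big]\le C\ell^2\rho_n^{1/2}.\tag{A.11}$$

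The norm $(\sum b_j^2)^{1/2}$ is the supremum of $|\sum_lw_lg(X_l)S(U_l)-\iint gS|$ over cosine polynomials $g$ with $\|g\|_2=1$ and frequencies at most $n^{1/(2k)}$. For such $g$, let $\tilde g$ be its Taylor polynomial of degree $q$ on each cube of $\mathcal D_\nu$. The coefficients of $g$ have absolute sum at most $Cn^{1/4}$, so

$$\|g-\tilde g\|_\infty\le Cn^{1/4}\frac{(\pi\sqrt k)^{q+1}}{(q+1)!}\le\frac1n .$$

The restriction of $\tilde gv$ to a retained slab belongs to $V_i$. On $\Omega$ it is integrated exactly, and the weights in that slab sum to $1$. Hence the cubature error for $gv$ is at most $Cn^{-1}\sum_i\bar S_i\le C/n$. Also $|\iint g(S-v)|\le\|S-v\|_{2,1}$.

It remains to bound the weighted sum of $g(S-v)$. By (A.10) and the Cauchy–Schwarz inequality,

$$\Big|\sum_lw_lg(X_l)(S-v)(U_l)\Big|^2\le C\sum_{I\in\mathcal D_\nu}\frac{Y_I^2}{|I|},\qquad Y_I:=\sum_{i\text{ retained}}\frac q{n_i}\sum_{U_l\in I\times[i,i+1)}|S-v|(U_l).$$

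This bound does not depend on $g$. Put $a_I:=\int_I\int_0^r|S-v|$. On $\Omega_0$,

$$\mathbb E\{Y_I\mid\mathcal G\}\le Kq\,a_I,\qquad\operatorname{Var}(Y_I\mid\mathcal G)\le Cq^2a_I\max_{i\text{ retained}}\frac{\bar S_i}{n_i}\le\frac{Cq^2a_I}n .$$

Therefore, by (A.11),

$$\mathbb E\Big\{\sum_I\frac{Y_I^2}{|I|}\,\Big|\,\mathcal G\Big\}\le Cq^2\Big[\|S-v\|_{2,1}^2+\frac{2^{k\nu}}n\|S-v\|_{2,1}\Big]\le Cq^2\ell^4\rho_n .$$

Combining the three bounds proves the lemma. ∎

**Lemma A.3.** *The variable $D:=n\sum_lw_l^2\sigma_l^2$ satisfies $\mathbb E_\Omega D\le d(S,f)+o(1)$.*

*Proof.* Let $S^\circ$ be the average of $S$ over coarse cubes, and put $e_i:=\int_{\mathcal R_i}|S-S^\circ|\le\bar S_i$. By monotonicity, averaging in $t$ changes $S$ by at most $1/\ell$ in $L_1$.

For the averaging in $x$, compare $S$ with $\Pi_{\nu'}S$, where $\nu':=\lfloor\nu_0/2\rfloor$. Within $\mathcal R_i$ and within a cube of $\mathcal D_{\nu'}$, the gradient of $\Pi_{\nu'}S$ in $x$ is at most $C2^{\nu'}\bar S_i$. So this averaging changes $S$ by at most $2R2^{-\nu'\beta}+C2^{\nu'}/\ell$ in $L_1$. Thus $\sum_ie_i\le C\ell^{-c}$, and

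$$\sum_i\frac{e_i}{p_i}\le\Big(\sum_ie_i\Big)^{1/2}\Big(\sum_i\frac{\bar S_i}{p_i^2}\Big)^{1/2}\le C\ell^{-c/2}.\tag{A.12}$$

We have $\sigma_l^2\le S^\circ(1-S^\circ)(U_l)+|S-S^\circ|(U_l)$. The first term is constant on coarse cubes, so (A.9) applies to it. For the second term use $w_l\le q/n_i$. The resulting bound for $D$ is nonnegative, so $\mathbf 1_\Omega$ may be replaced by $\mathbf 1_{\Omega_0}$. Taking the expectation given $\mathcal G$ and using (A.8), we find

$$\mathbb E_\Omega D\le(1+o(1))\iint\frac{S^\circ(1-S^\circ)}f+Cq^2\sum_i\frac{e_i}{p_i}.$$

The integral differs from $d(S,f)$ by at most $K\sum_ie_i/p_i$. Now apply (A.12) and (2.1). ∎

The number of indices with $|j|\le m$ is $c_km^k+O(m^{k-1})$. Since $m_u\ge\ell$, this gives, for $1\le u\le u_*$,

$$L_u\asymp m_u^k/q,\qquad L_u\le CL_{u_*}\le Cn^{1/2},\qquad u_*\le Cq^2.\tag{A.13}$$

Let $\mathbb E'$ and $\operatorname{Var}'$ denote moments given the design points. A subscript $(u)$ restricts a vector to the block $B_u$, and $\|\cdot\|$ is the Euclidean norm.

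**Lemma A.4.** *On $\Omega$, the conditional covariance matrix of $(\xi_j)_{|j|\le n^{1/(2k)}}$ has operator norm at most $Cq/n$. Let $u\ge1$, and let $\mathbf e_u$ be a unit vector determined by the design points. Then $\eta_u:=\|\xi_{(u)}\|^2-\langle\xi_{(u)},\mathbf e_u\rangle^2$ satisfies, on $\Omega$,*

$$\Big|\frac n{L_u}\mathbb E'\eta_u-D\Big|\le\frac1{2q},\qquad\operatorname{Var}'\Big(\frac n{L_u}\eta_u\Big)\le\frac{Cq^3}{L_u}.$$

*Proof.* The smallest $\nu$ with $2^\nu\ge n^{1/(2k)}$ is admissible in every retained slab. So for $I\in\mathcal D_\nu$, the weights of the points in $I\times[i,i+1)$ sum to $|I|$. In that slab $w_l\le2q/(np_i)$ and $\sigma_l^2\le\bar S_i$. By (A.10) and (2.1), every cosine polynomial $g$ with frequencies at most $2n^{1/(2k)}$ satisfies

$$\sum_lw_l^2\sigma_l^2g(X_l)^2\le\frac{Cq}n\|g\|_2^2.\tag{A.14}$$

This proves the bound on the covariance matrix.

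Put $g_u:=\sum_{j\in B_u}(\varphi_j^2-1)$. The functions $\varphi_j^2-1$ are uniformly bounded. Two of them, with indices $j$ and $j'$, are orthogonal if $j_s\ne j'_s$ for all $s$. Hence $\|g_u\|_2^2\le CL_um_u^{k-1}\le CL_u^2q/\ell$. Apply the Cauchy–Schwarz inequality, and then (A.14) to the functions $1$ and $g_u$. This gives

$$\Big|\mathbb E'\|\xi_{(u)}\|^2-\frac{L_uD}n\Big|=\Big|\sum_lw_l^2\sigma_l^2g_u(X_l)\Big|\le\frac{Cq^{3/2}L_u}{n\,\ell^{1/2}}.$$

Also $\mathbb E'\langle\xi_{(u)},\mathbf e_u\rangle^2\le Cq/n$ and $L_u\ge c\ell/q$. The bound on the mean follows.

In a retained slab $p_i\ge n^{-1/4}/2$. So Assumption 2.2 yields

$$\sum_lw_l^4\sigma_l^2\le\sum_{i\text{ retained}}\Big(\frac{2q}{np_i}\Big)^3\bar S_i\le Cq^3n^{-11/4}.$$

We can write $\eta_u=\|\sum_lw_l\varepsilon_l\mathbf a_l\|^2$, where $\mathbf a_l$ is the projection of $(\varphi_j(X_l))_{j\in B_u}$ onto the orthogonal complement of $\mathbf e_u$. Thus $\|\mathbf a_l\|^2\le2^kL_u$. Let $\Sigma$ be the conditional covariance matrix of this sum. Expanding the square gives

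$$\operatorname{Var}'\eta_u\le2\operatorname{tr}\Sigma^2+\sum_lw_l^4\sigma_l^2\|\mathbf a_l\|^4\le CL_uq^2n^{-2}+CL_u^2q^3n^{-11/4}\le Cq^3L_un^{-2},$$

where the last step uses (A.13). ∎

We now prove the theorem.

*Step 1. A deterministic bound.* For $u\ge1$ let $\mathbf e_u$ be a unit vector parallel to $(\theta+b)_{(u)}$, or any fixed unit vector if this is zero. Define

$$b'_{(0)}:=b_{(0)}+\xi_{(0)},\qquad b'_{(u)}:=b_{(u)}+\langle\xi_{(u)},\mathbf e_u\rangle\mathbf e_u .$$

Lemmas A.2 and A.4, (A.13) and $n^{-1}\le\rho_n$ give

$$\mathbb E_\Omega\|b'\|^2\le Cq^2\ell^4\rho_n+Cq(\ell^k+q^2)/n\le\ell^{k+5}\rho_n.\tag{A.15}$$

For $u\ge1$ the vector $\hat\theta_{(u)}$ is the sum of $(\theta+b')_{(u)}$ and an orthogonal vector of squared norm $\eta_u$. Put

$$s_u:=\|(\theta+b')_{(u)}\|^2,\qquad t_u:=L_u\hat d/n,\qquad \mathcal E_u:=\|\hat\lambda_u\hat\theta_{(u)}-(\theta+b')_{(u)}\|^2 .$$

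If $s_u+\eta_u\le t_u$, then $\mathcal E_u=s_u\le t_u-\eta_u$. Otherwise a direct calculation gives

$$\mathcal E_u=\frac{s_u\eta_u+(t_u-\eta_u)^2}{s_u+\eta_u}.$$

The ratio $s_u\eta_u/(s_u+\eta_u)$ is the minimum of $(1-\lambda)^2s_u+\lambda^2\eta_u$ over $\lambda$. Hence in both cases, for every $\lambda_u\in[0,1]$,

$$\mathcal E_u\le\big[(1-\lambda_u)^2s_u+\lambda_u^2\eta_u\big]+\min\{s_u,(t_u-\eta_u)_+\}+\frac{(\eta_u-t_u)_+^2}{t_u}.\tag{A.16}$$

Further, since $\|\mu\|_\alpha\le C$,

$$\|\hat\mu-\mu\|_2^2\le(1+1/q)\sum_{u=1}^{u_*}\mathcal E_u+(1+q)\|b'\|^2+Cn^{-\alpha/k}.\tag{A.17}$$

Because $\alpha>k/2$, the quantity $n^{-\alpha/k}$ is smaller than $\psi_n$ by a power of $n$.

*Step 2. The first term of (A.16).* Fix $\epsilon\in(0,1)$. Put $d':=d(S,f)+\epsilon$, which lies in $[\epsilon,K^2+1]$. Let $m:=m(d',Q)$ and $\lambda_u:=(1-(m_{u-1}/m)^\alpha)_+$.

For $j\in B_u$ we have $1-\lambda_u\le(|j|/m)^\alpha$. Since $\|\mu_0\|_\alpha<\infty$ and $\ell\to\infty$, we also have $\sum_{|j|>\ell}(\pi|j|)^{2\alpha}\theta_j^2\le Q+o(1)$. Thus

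$$\sum_u(1-\lambda_u)^2s_u\le(Q+o(1))(\pi m)^{-2\alpha}+(1+q)\|b'\|^2 .$$

A Riemann sum gives $\sum_u\lambda_u^2L_u\le(1+o(1))m^k(A_1-A_2)$. Lemmas A.3 and A.4 give $\mathbb E_\Omega\eta_u\le L_ud'/n$. By (A.2), the first terms contribute at most

$$(1+o(1))P(\alpha,Q)(d')^{2\alpha/(2\alpha+k)}\psi_n+(1+q)\,\mathbb E_\Omega\|b'\|^2.\tag{A.18}$$

*Step 3. The other two terms.* By definition, $\hat d=1/q+n(s_{u_*}+\eta_{u_*})/L_{u_*}$. So Lemma A.4 and (A.13) allow us to write, on $\Omega$,

$$t_u-\eta_u=\frac{L_u}n(\kappa_u+\zeta_u)+\frac{L_u}{L_{u_*}}s_{u_*},\qquad0\le\kappa_u\le\frac2q,\qquad\mathbb E'\zeta_u^2\le\frac{Cq^3}{L_u}.\tag{A.19}$$

In particular, $(\eta_u-t_u)_+\le L_u|\zeta_u|/n$. Since $t_u\ge L_u/(qn)$, the third terms of (A.16) contribute at most $u_*\cdot Cq^4/n=o(\psi_n)$.

For the second terms put $m':=mq^{1/(2k)}$. For blocks with $m_u>m'$, bound the minimum by $s_u$. The sum of these terms is at most

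$$2\sum_{|j|>m'/2}\theta_j^2+2\|b'\|^2=o(\psi_n)+2\|b'\|^2 .$$

For blocks with $m_u\le m'$, use (A.19) and $s_{u_*}\le Cn^{-\alpha/k}+2\|b'\|^2$. These terms contribute at most

$$\frac{C(m')^k}{qn}+\frac{Cq^{7/2}(m')^{k/2}}n+Cq^2\,\mathbb E_\Omega s_{u_*}\le o(\psi_n)+Cq^2\,\mathbb E_\Omega\|b'\|^2,$$

because $m^k/n\asymp\psi_n$ and $m$ grows as a power of $n$.

*Step 4. Conclusion.* We always have $\sum_lw_l\le qn^{1/4}$, and so $\|\hat\mu-\mu\|_2^2\le Cn^2$. The event $\Omega^c$ therefore contributes at most $C/n$. Combining this with (A.15)–(A.18) and Step 3 gives

$$\mathbb E\|\hat\mu-\mu\|_2^2\le\big[P(\alpha,Q)(d(S,f)+\epsilon)^{2\alpha/(2\alpha+k)}+o(1)\big]\psi_n+\ell^{k+6}\rho_n .$$

Here $\ell^{k+6}\le e^{C\sqrt{\ln n}}$. Since $\epsilon$ is arbitrary and $d(S,f)\le K^2$, the theorem follows. ∎

### Proof of Corollary 3.1

If $\beta>\beta_*$, then $\rho_n$ is smaller than $\psi_n$ by a power of $n$. So Theorem 3.1 gives (3.3).

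Next, $d(S,f_0)\to d(S_0,f_0)$ uniformly over $\mathcal F_n$. Indeed, the convergence is uniform on each fixed slab. The slabs with $i\ge i_0$ contribute at most $K^2\sup_{i\ge i_0}p_i$ to either coefficient, and this tends to zero as $i_0\to\infty$. Together with Theorem 2.1, this proves (i).

If $\beta\le\beta_*$, then $\psi_n\le\rho_n$, and the rate in (ii) follows from Theorems 2.2(i) and 3.1. By (2.1), an estimator satisfying (3.3) would give

$$\limsup_{n\to\infty}\psi_n^{-1}\mathfrak M_n(\mathcal F)\le P(\alpha,Q)K^{4\alpha/(2\alpha+k)}.$$

This contradicts Theorem 2.2(i) if $\beta<\beta_*$. It contradicts Theorem 2.2(ii) if $\beta=\beta_*$ and $R$ is large. The example after Assumption 2.4 shows that the required anchors exist. ∎

### Proof of Corollary 3.2

Under (a), Poincaré's inequality on the intervals of $\mathcal D_\nu$ gives $\|S-\Pi_\nu S\|_{2,1}\le R2^{-\nu}$. Thus Assumption 2.3 holds with $\beta=1>\beta_*$.

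Under (b), $\int_0^r|S(t|x)-S(t|x')|\,dt=|\mu(x)-\mu(x')|$. Jensen's inequality then gives

$$\|S-\Pi_\nu S\|_{2,1}^2\le\sum_{I\in\mathcal D_\nu}\frac1{|I|}\int_I\int_I(\mu(x)-\mu(x'))^2dx\,dx'=2\|\mu-\Pi_\nu\mu\|_2^2 .$$

Split the cosine series of $\mu$ at frequency $2^\nu$. Apply Poincaré's inequality to the first part and Parseval's identity to the second. This yields $\|\mu-\Pi_\nu\mu\|_2\le C\|\mu\|_\alpha2^{-\nu\min(\alpha,1)}$. So Assumption 2.3 holds, with a common radius, for $\beta=\min(\alpha,1)>\alpha/(\alpha+1)$. In both cases Corollary 3.1(i) applies. ∎
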